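# Records of LASSO paths: a universality theorem for active and boundary sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besides the coefficients, a path-following method for the LASSO returns a discrete record: the support on each segment, and the coordinates whose subgradients lie on the boundary at each kink. We ask which records can occur. If coefficients enter singly and never leave, one local condition decides the question. With three departures from the support, it becomes complete for the existential theory of the reals, even for the unconstrained LASSO with a full-rank design. Under four equality constraints the same holds without ties and without rank deficiency. Consequently, some records occur only for irrational data, and others occur on an open set of problems all of which need more than polynomially many digits to write down. A boundary test with a tolerance can also report, over an arbitrarily wide range of tolerances, a record that belongs to no problem.

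**Keywords:** Constrained lasso; solution path; augmented active set; degeneracy; Gale transform; existential theory of the reals

## 1. Introduction

The solution of the LASSO (Tibshirani 1996) is a piecewise-affine function of the regularisation parameter $\lambda$, and remains so under linear constraints. Its description has a continuous part, the kink locations and coefficient values, and a discrete part, which says what happens at each kink. We call the discrete part the *record* of the path.

The CLASSO algorithm of Hobson, Butcher and Lentati (2026) gives the record a central role. It tracks an augmented active set, which includes the zero coefficients whose subgradients equal $\pm1$, and it allows such coefficients to be held at zero. In floating point, membership of this set is decided by a threshold. The output is then checked through its Karush–Kuhn–Tucker (KKT) residuals, and the software is compared with a rational implementation on deliberately degenerate problems.

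Small residuals support the continuous part of the output, but they do not show that the discrete part is possible. Ties need not be independent of one another: the same authors describe a tie that is forced by a sum-to-zero constraint, and a run that went seriously wrong when a threshold separated it. One would therefore like a further test, applied to the record alone. *Given a record, is there any problem whose exact path produces it?*

In this paper we show that this question is as hard as solving a general system of polynomial equations and inequalities. The difficulty comes from coefficients that leave the support. When coefficients enter singly and none leaves, the held coordinates can follow almost any pattern (Proposition 3). Three departures suffice for them to encode any configuration of points in the plane (Theorem 4). With four equality constraints, the encoding can be carried out with one event at each kink and no held coordinates (Theorem 6).

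Section 2 describes earlier work and Section 3 defines records. Sections 4–6 prove the three results just stated. Section 7 draws the consequences for exact and floating-point implementations, and Section 8 concludes. Two routine lemmas are proved in the Appendix.

## 2. Related work

Efron et al. (2004) follow the unconstrained path under the assumption that events occur one at a time, and Bringmann et al. (2018) remove that assumption. For the constrained problem, Gaines, Kim and Zhou (2018) require the binding rows to be independent on the support. Schmelzer and Hastie (2026) relate the path to the critical line algorithm, while Hobson et al. (2026) allow both ties and dependent rows. All of these works pass from the data to the path. So do the complexity results of Disser and Skutella (2019) on parametric linear programming and of Sharma (2026) on parameter tuning.

The closest work in the opposite direction is that of Mairal and Yu (2012). They prove two restrictions on a record: a sign pattern never recurs, and two opposite nonzero patterns never both occur. They also construct a record of maximal length. Sepehri and Harris (2017) characterise the individual signed supports attainable with a given design. We know of no earlier treatment of the decision problem for whole records.

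Our reductions start from the universality theorem of Mnëv (1988) and Shor (1991) for point configurations. The passage from configurations to positive dependencies, with every vector accompanied by its negative, is the Gale-diagram method of Perles and Lawrence for polytopes (see Ziegler 1995, Lecture 6). The new step is to find an arbitrary Gale diagram among the kinks of a LASSO path. Our use of a column proportional to the response adapts a device of Mairal and Yu (2012). The requirement that rounded decisions be correct for some input comes from robust geometric computation (Fortune 1989).

## 3. Problem formulation

### 3.1 Records

We consider

$$
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1\quad\text{subject to}\quad A\beta=b, \tag{1}
$$

where $X$ has full column rank $p$, the matrix $A$ has $c$ rows, and the constraints are feasible. The case $c=0$ is the ordinary LASSO. With $H=X^{\rm t}X$ and $h=X^{\rm t}y$, define the *correlations*

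$$
z=\lambda g=h-H\beta-A^{\rm t}\mu .
$$

A feasible $\beta$ is optimal if and only if, for some $\mu$, one has $|z_j|\le\lambda$ for every $j$ and $z_j=\lambda\operatorname{sign}\beta_j$ whenever $\beta_j\ne0$. If $\mu$ is not unique, we take the canonical certificate of Hobson et al. (2026), which is continuous along the path. Since $z$ cannot jump, the signs of $\beta$ are constant inside each segment.

A *signed set* is a set of coordinates, each carrying a sign; membership and inclusion always respect signs. Let $\lambda_1>\lambda_2>\cdots>0$ be the kinks. The *record* of the first $N$ kinks is the list

$$
S_0,\ \alpha_1,\ S_1,\ \dots,\ \alpha_N,\ S_N .
$$

Here $S_0$ is the signed support above $\lambda_1$, and $S_k$ is the signed support on the segment below $\lambda_k$. The signed set $\alpha_k=\{j:|g_j(\lambda_k)|=1\}$ is the augmented active set at $\lambda_k$.

A list of signed sets is *realised* by a problem if it is the record of that problem's first $N$ kinks. The record is *complete* if there are no further kinks. A *departure* is an element of some $S_{k-1}\setminus S_k$. A record is *simple* if, for every $k$, the sets $S_{k-1}$ and $S_k$ differ by one element and $\alpha_k=S_{k-1}\cup S_k$.

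For a signed set $S$ with signs $s$, the *fixed-state system* is

$$
\beta_j=0\ \ (j\notin S),\qquad z_j=\lambda s_j\ \ (j\in S),\qquad A\beta=b. \tag{2}
$$

It is nonsingular exactly when the columns of $A$ indexed by $S$ have rank $c$. This is the *rank condition* of Gaines et al. (2018). The solution is then affine in $\lambda$. Its *margins* are $s_j\beta_j$ for the coordinates in $S$ and $\lambda\pm z_j$ for the others, and it is optimal wherever all margins are nonnegative.

Suppose that $S_0,\dots,S_N$ differ successively by one element. We call their systems *regular* if they are nonsingular and there are values $\infty=\lambda_0>\lambda_1>\dots>\lambda_{N+1}>0$ such that:

- for $1\le k\le N$, the solutions for $S_{k-1}$ and $S_k$ agree at $\lambda_k$, so that the switching coordinate has one vanishing margin there in each system;
- apart from these zeros, every margin for $S_k$ is positive on $[\lambda_{k+1},\lambda_k]$;
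- $|S_0|=c$, and the margins $\lambda\pm z_j$ for $S_0$ have positive slope.

A problem with regular systems realises the corresponding simple record.

**Lemma 1 (Stability).** *Regularity is preserved under small perturbations of the coefficients of (2). This remains true when $z$ is an arbitrary affine function of the unknowns, with no symmetry assumed.*

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability over $\mathbb R$ of a system of integer polynomial equations and inequalities. It contains NP; see Schaefer, Cardinal and Miltzow (2024).

**Lemma 2 (Membership).** *The following questions lie in $\exists\mathbb R$: whether a record is realised with $c=0$; whether it is a complete record with $c=0$; and whether a simple record is realised with $c=4$ and the rank condition holding on every $S_k$.*

### 3.2 Sign maps

A *sign map* on $m\ge4$ elements is an alternating function $\chi:\{1,\dots,m\}^3\to\{-1,0,1\}$ that is not identically zero. It is *realisable* over a subfield $\mathbb K\subseteq\mathbb R$ if there are $v_1,\dots,v_m\in\mathbb K^3$ with

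$$
\chi(i,j,k)=\operatorname{sign}\det(v_i,v_j,v_k).
$$

For $Q=\{i_1<i_2<i_3<i_4\}$, put $\chi^Q_{i_r}=(-1)^r\chi(Q\setminus\{i_r\})$, with the arguments in increasing order. By Cramer's rule, any realisation has a linear dependency on $Q$ whose coefficients have the signs $\chi^Q$. We call $\chi$ *uniform* if it is nonzero on all triples of distinct elements. A uniform $\chi$ is *acyclic* if every $\chi^Q$ takes both signs.

Points in the plane define a sign map when a third coordinate equal to one is appended. A uniform $\chi$ arises in this way if and only if it is acyclic and realisable. Necessity holds because the coefficients of an affine dependency sum to zero. Conversely, Carathéodory's theorem shows that an acyclic realisation has the origin outside its convex hull. Some linear functional is then positive on every $v_i$, and we rescale the vectors so that it equals one.

We use three published results.

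- **(F1)** It is $\exists\mathbb R$-complete to decide whether a uniform sign map arises from points in the plane (Mnëv 1988; Shor 1991). Realisability of uniform acyclic sign maps is therefore $\exists\mathbb R$-hard.
- **(F2)** The sign map of Perles's nine-point configuration is realisable over $\mathbb Q(\sqrt5)$ but not over $\mathbb Q$ (see Ziegler 2008).
- **(F3)** There is $\gamma>0$ such that, for infinitely many $m$, some $m$ points in general position in the plane have the following property: every set of integer points with the same sign map has a coordinate of magnitude at least $2^{2^{\gamma m}}$ (Goodman, Pollack and Sturmfels 1989).

## 4. Records without departures

**Proposition 3 (Growing supports).** *Suppose that $S_0=\varnothing$ and $S_k=S_{k-1}\cup\{j_k\}\subseteq\alpha_k$, where $j_1,\dots,j_N$ are signed elements with distinct coordinates. The record is realised with $c=0$ if and only if $j_k\notin\alpha_{k-1}$ for every $k\ge2$. The data may then be taken rational.*

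*Proof.* If $j_k\in\alpha_{k-1}\cap\alpha_k$, its correlation lies on the boundary throughout the intervening segment. The solution of (2) for $S_{k-1}$ then also solves the system for $S_k$, so the coefficient cannot become nonzero.

For the converse, put $\lambda_k=N+2-k$. Take orthonormal vectors $e_0,e_1,\dots$ and let $y=e_0$. Suppose that $k-1$ columns have been chosen which, together with $y$, form a basis of the span of $e_0,\dots,e_{k-1}$, and that their path on $[1,\infty)$ has exactly the prescribed entries at $\lambda_1,\dots,\lambda_{k-1}$.

The residuals $r=y-X\beta$ at $\lambda_1,\dots,\lambda_k$ are independent, since each after the first involves one new column. We can therefore choose $\xi$ in their span such that, for $l\le k$, the value $\xi^{\rm t}r(\lambda_l)$ is $\pm\lambda_l$ if $\alpha_l$ contains the next coordinate with that sign, and is zero otherwise. Append the column $\xi+Te_k$. The path above $\lambda_k$ is unchanged.

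By hypothesis, the new correlation reaches its boundary at $\lambda_k$ transversally. In the enlarged system (2), the new coefficient is the excess of this correlation over its boundary value, divided by the squared distance of the new column from the span of the others. It thus has the required sign below $\lambda_k$ and is $O(T^{-2})$. The other coefficients change by $O(T^{-2})$, and so keep their signs on $[1,\lambda_k]$ when $T$ is large.

Coordinates that never enter are appended last in the same way, with correlation zero at $\lambda_{N+1}=1$. ∎

## 5. Universality without constraints

The preceding proof works because each kink supplies a new independent residual. A departure creates a kink without supplying one. It therefore imposes a linear relation on the values that any correlation can take at the kinks. We now show that three such relations are enough.

**Theorem 4 (Three departures).** *From a sign map $\chi$ on $m$ elements one can compute, in polynomial time, a record $\mathcal R(\chi)$ with $N=3m+12$ kinks and $O(m^4)$ coordinates. All its signs are positive, its support changes by one element at each kink, and it has exactly three departures. For every subfield $\mathbb K\subseteq\mathbb R$, the following are equivalent:*

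1. *$\chi$ is realisable over $\mathbb K$;*
2. *$\mathcal R(\chi)$ is the complete record of an unconstrained problem with data in $\mathbb K$;*
3. *$\mathcal R(\chi)$ is realised by an unconstrained problem with data in $\mathbb K$.*

*In particular, recognising the records, or the complete records, of the ordinary LASSO is $\exists\mathbb R$-complete.*

### 5.1 The record

The *core* consists of $3m+9$ coordinates. Their events occur one at a time, in the following order:

- an *anchor* enters;
- three *hubs* enter;
- *markers* $0,1,\dots,3m$ enter;
- three *pushers* enter;
- the three hubs depart, in their order of entry;
- a *closer* enters.

Restricted to the core, the record is simple. For $1\le i\le m$, write $i^+$ and $i^-$ for the kinks at which markers $3i-2$ and $3i-1$ enter. Let $D$ be the set of these $2m$ kinks.

The remaining coordinates, called *probes*, never enter the support. Each is labelled by a set $C$ of kinks. It belongs to $\alpha_k$, with positive sign, exactly when $k\notin C$. There is one probe for each of the following sets:

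- **(P1)** $\{i^+,i^-\}$, for $1\le i\le m$;
- **(P2)** $\{i^+:\chi^Q_i=1\}\cup\{i^-:\chi^Q_i=-1\}$, for each $Q$ with $\chi^Q\ne0$;
- **(P3)** $D\cup\{k\}$, for each kink $k\notin D$.

This defines $\mathcal R(\chi)$.

### 5.2 The core path

We identify a function of $\lambda$ with the vector of its values at the $N$ kinks. Given a subspace $\mathcal V\subseteq\mathbb K^N$, let $u_k$ be the class of the $k$th unit vector $\delta_k$ in $\mathbb K^N/\mathcal V$. These are the *Gale vectors* of $\mathcal V$, and

$$
\sigma\in\mathcal V\iff\sum_k\sigma_ku_k=0. \tag{3}
$$

**Lemma 5 (Prescribed Gale vectors).** *Let $v_1,\dots,v_m\in\mathbb K^3$. There is an unconstrained problem over $\mathbb K$ whose complete record is that of the core and whose residual satisfies $r(0)=0$, with the following property. If $\mathcal V$ is the space of all functions $\xi^{\rm t}r(\lambda)$, there is a linear bijection $L:\mathbb K^3\to\mathbb K^N/\mathcal V$ such that $u_{i^\pm}$ is a positive multiple of $\pm Lv_i$.*

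*Proof.* *Step 1: the design.* Take orthonormal vectors

$$
e_0,\qquad e_1,e_2,e_3,\qquad e_1',e_2',e_3',\qquad f_0,\dots,f_{3m},\qquad e_* .
$$

Regard each $v_i$ as a combination of $e_1,e_2,e_3$. Put $\omega_{3i-2}=v_i$, and $\omega_k=0$ for all other $k$. The anchor, hub, pusher and marker columns are, respectively,

$$
e_0,\qquad e_j,\qquad \tfrac12e_j+\tfrac14e_j',\qquad f_k+\epsilon\,\omega_k .
$$

With $(s_1,s_2,s_3)=(11,10,9)$ and rational numbers $17\ge\tau_0>\dots>\tau_{3m}\ge12$, let

$$
y=23e_0+\sum_{j=1}^3 2s_j(e_j+e_j')+\sum_k\tau_kf_k+e_* .
$$

At $\epsilon=0$ the problem separates. The anchor enters at $23$, and marker $k$ enters at $\tau_k$. For a hub and its pusher, with $s=s_j$, the coefficients are

$$
\begin{cases}
(2s-\lambda,\ 0), & s\le\lambda\le2s,\\
(3\lambda-2s,\ 8(s-\lambda)), & 2s/3\le\lambda\le s,\\
(0,\ (24s-16\lambda)/5), & 4\le\lambda\le2s/3.
\end{cases}
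$$

The pusher has correlation $(\lambda+s)/2$ on the first interval, and the hub has correlation $(8\lambda-2s)/5$ on the last. The events thus occur in the required order, and the systems are regular down to $\lambda=4$. By Lemma 1, the same holds for a small rational $\epsilon>0$, which we fix.

*Step 2: the closer.* Put $\psi(\lambda)=y^{\rm t}r(\lambda)/\lambda$. This is positive, since $y^{\rm t}r=\|r\|^2+\lambda\|\beta\|_1$. On a segment it equals $\|y_\perp\|^2/\lambda$ plus a constant, where $y_\perp$ is the component of $y$ orthogonal to the active columns. The term $e_*$ ensures that $y_\perp\ne0$, so $\psi$ is strictly decreasing.

Append the column $\kappa y$, with $\kappa=1/\psi(5)$. It is independent of the other columns, and first reaches the boundary at $\lambda=5$. Below that value, give it the coefficient $(1-\lambda/5)/\kappa$ and give the others $(\lambda/5)\beta(5)$. The residual is then $(\lambda/5)r(5)$, so the KKT conditions hold down to zero. This completes the core record.

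*Step 3: the slacks.* The space $\mathcal V$ contains every correlation. It contains $\lambda$, which is the correlation of the anchor, and hence every slack $\lambda-z_j$.

Write $R_\tau=(\lambda-\tau)_+$. Until hub $j$ departs, $e_j^{\rm t}r=\lambda-R_{2s_j}$. Let $t_k$ be the value at which marker $k$ enters. Substitution gives the following slacks at all the kinks:

$$
\begin{aligned}
\text{marker }k:&\quad \Bigl(1-\epsilon\sum_j\omega_{kj}\Bigr)R_{t_k}+\epsilon\sum_j\omega_{kj}R_{2s_j},\\
\text{pusher }j:&\quad \tfrac12R_{s_j}+\tfrac12R_{2s_j},\\
\text{hub }j:&\quad R_{2s_j}+T_j .
\end{aligned} \tag{4}
$$

Here $T_j$ vanishes up to and including the departure of hub $j$, and is positive at all later kinks. Define $Le_j$ to be the class of $R_{2s_j}$.

*Step 4: $L$ is bijective.* Let $\mathcal V'$ be spanned by $\mathcal V$ and the three ramps $R_{2s_j}$. The last pusher enters at kink $K=N-4$.

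By (4), $\mathcal V'$ contains $R_{\lambda_2},\dots,R_{\lambda_K}$, which span the vectors supported on kinks $1,\dots,K-1$. It contains $T_1,T_2,T_3$, which span those supported on kinks $K+2,K+3,K+4$. It also contains $\lambda$ and $\lambda\psi$, whose restrictions to kinks $K$ and $K+1$ are independent because $\psi$ is strictly monotone. Hence $\mathcal V'=\mathbb K^N$, and $L$ is onto.

The residuals lie in a space of dimension $N-3$, so $\dim\mathcal V\le N-3$. Thus $L$ is bijective.

*Step 5: the Gale vectors.* For $1<k<N$,

$$
\delta_k=\rho R_{\lambda_{k-1}}-(\rho+\rho')R_{\lambda_k}+\rho'R_{\lambda_{k+1}}, \tag{5}
$$

where $\rho=1/(\lambda_{k-1}-\lambda_k)$ and $\rho'=1/(\lambda_k-\lambda_{k+1})$. By (4), the ramps of markers $3i-3$, $3i-1$ and $3i$ lie in $\mathcal V$. For small $\epsilon$, the class of the ramp of marker $3i-2$ is a negative multiple of $Lv_i$. Taking $k=i^+$ and $k=i^-$ in (5) gives the assertion. ∎

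### 5.3 Proof of Theorem 4

*(1) implies (2).* Apply Lemma 5 to a realisation of $\chi$. Each probe label $C$ is then the support of a dependency among the $u_k$ with strictly positive coefficients. For (P1) this is immediate, and for (P2) it is Cramer's rule. For (P3), the vectors indexed by $D$ span the quotient, so we express $-u_k$ through them and add large multiples of the dependencies (P1).

By (3), there is a vector $\xi$ for which $\xi^{\rm t}r(\lambda_k)$ is positive on $C$ and zero elsewhere. Append the column

$$
e_0-\eta\,\xi+e_C, \tag{6}
$$

where $e_C$ is a new orthonormal direction and $\eta>0$ is a small rational number.

For $\lambda\le\lambda_1$, the correlation of this column is $\lambda-\eta\,\xi^{\rm t}r(\lambda)$. It lies in $(0,\lambda]$ at every kink, is affine between kinks, and vanishes at zero. Above $\lambda_1$ it is constant. The core path, extended by a zero coefficient, therefore still satisfies the KKT conditions. The directions $e_C$ preserve full column rank, so this is the unique path. The probe lies on the boundary at kink $k$ exactly when $k\notin C$, as required.

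*(2) implies (3).* This is immediate.

*(3) implies (1).* Take any realisation over $\mathbb K$. Each kink is the meeting point of two distinct affine functions defined over $\mathbb K$, so the kinks and the values there lie in $\mathbb K$.

Now let $\mathcal V\subseteq\mathbb K^N$ be spanned by the constant function and the coefficients $\beta_j(\lambda)$. The probes and the closer vanish at all $N$ kinks. Each of the other $N-4$ coefficients first becomes nonzero at a different kink, and all vanish at the first. Hence $\dim\mathcal V=N-3$, and the Gale vectors span a space of dimension three.

Every correlation $z_j=h_j-(H\beta)_j$ lies in $\mathcal V$, and so does $\lambda$, the correlation of the anchor. The slack $\lambda-z_j$ of a probe is thus an element of $\mathcal V$ that is positive exactly on its label and zero elsewhere. By (3), each label supports a strictly positive dependency.

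Put $v_i=u_{i^+}$. By (P1), $u_{i^-}$ is a negative multiple of $v_i$. By (P3), the $v_i$ span the quotient. Let $\chi'$ be their sign map in some basis.

Suppose that $\chi(B)\ne0$ for a triple $B$, and let $Q=B\cup\{l\}$ with $l\notin B$. By (P2), the vectors indexed by $Q$ have a dependency with signs $\chi^Q$, in which $v_l$ has a nonzero coefficient. Since $l$ is arbitrary, the vectors indexed by $B$ span the quotient, and so $\chi'(B)\ne0$. The dependency on $Q$ is then unique up to scale. Therefore $\chi=\pm\chi'$ on the four triples of $Q$, with a common sign.

Choose the basis so that $\chi$ and $\chi'$ agree and are nonzero on one triple. Any two bases among the $v_i$ are joined by single exchanges, so the agreement extends to every triple on which $\chi'\ne0$. We have also shown that $\chi'(B)=0$ implies $\chi(B)=0$. Thus $\chi=\chi'$.

The last assertion of the theorem follows from (F1) and Lemma 2. ∎

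**Remark.** The supports in $\mathcal R(\chi)$ depend only on $m$, and can always be realised. All the information about $\chi$ is carried by coordinates held at zero.

## 6. Universality without ties

The ties in Theorem 4 disappear under a generic perturbation of the data. Under constraints, however, the difficulty persists for records that are stable.

**Theorem 6 (Four equality constraints).** *From a uniform acyclic sign map $\chi$ on $m$ elements one can compute, in polynomial time, a simple record $\mathcal R'(\chi)$ on $O(m^4)$ coordinates with the following properties.*

1. *If $\chi$ is realisable, then all problems in a nonempty open set of data $(X,y,A,b)$ with $c=4$ realise $\mathcal R'(\chi)$ and satisfy the rank condition on its supports.*
2. *If a problem with $c=4$ realises $\mathcal R'(\chi)$ and satisfies the rank condition on its supports, then $m$ specified columns of $A$, taken modulo $b$, realise $\pm\chi$.*

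*It is therefore $\exists\mathbb R$-complete to decide whether a simple record is realised with four equality constraints satisfying the rank condition.*

### 6.1 The record

All signs are positive. There are $m$ coordinates called *points*, and a list of further coordinates called *drivers*.

A *test* is a triple $(Q,k,l)$, where $Q$ is a set of four points, $k,l\in Q$, and

$$
\chi^Q_l=\chi^Q_{\max Q}=-\chi^Q_k .
$$

If $Q=\{i,j,k,l\}$, the opposite signs mean that $\chi(i,j,k)=\chi(i,j,l)$.

Each driver has a starting set and a finishing set of points. Driver $1$ starts and finishes at $\{1,2,3\}$. We then take the tests in turn.

To reach $Q\setminus\{l\}$ from the current set, add the missing points one at a time and then remove the surplus points one at a time. For each such *move*, from $T$ to $T'$, append a pair of drivers. The first starts and finishes at $T$, and the second at $T'$. Then append a *test driver*, which starts at $Q\setminus\{l\}$ and finishes at $Q\setminus\{k\}$.

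The record begins with support consisting of driver $1$ and the points $1,2,3$. For each driver $d$ in turn, the following events occur:

- if $d$ is a test driver, point $l$ enters and then point $k$ departs;
- driver $d+1$ enters;
- if $d$ and $d+1$ are the pair belonging to a move, that move is made;
- driver $d$ departs.

For the last driver, only the first item applies.

### 6.2 Recovering the sign map

We first prove part 2. Write $a_j$ for the columns of $A$. During a test with driver $d$, the path has a segment with support $\{d,i,j,k\}$. By the rank condition these four columns are independent, and $b$ is a strictly positive combination of them.

Define $\chi'(i,j,k)=\operatorname{sign}\det(b,a_i,a_j,a_k)$, allowing drivers as arguments. Expanding $b$ gives

$$
\chi'(i,j,k)=-\chi'(i,j,d)\ne0 .
$$

The segment with support $\{d,i,j,l\}$ gives the same identity with $l$ in place of $k$. Hence $\chi'(i,j,k)=\chi'(i,j,l)$, and the ratio $\chi'/\chi$ takes the same value on $Q\setminus\{k\}$ and $Q\setminus\{l\}$.

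There is a test for every pair of elements on which $\chi^Q$ has opposite signs, and both signs occur. The ratio is therefore constant on the four triples of each $Q$, and hence on all triples of points. ∎

### 6.3 Constructing the problem

We now prove part 1. The drivers will move along the edges of a simplex and steer a second problem, in the points, whose effect on them is small.

*Step 1: scaling the vectors.* Take a realisation of $\chi$ and multiply its $i$th vector by $\delta^i$, where $\delta>0$. Call the results $v_i$, and let $V$ be the matrix with these columns. For small $\delta$, two properties hold.

- In any nonzero dependency $e$ on four points $Q$, the entry indexed by $\max Q$ determines the sign of $\mathbf 1^{\rm t}e$.
- If $v_i^{\rm t}\pi=1$ for $i=1,2,3$, then $|v_j^{\rm t}\pi|<1$ for $j>3$, since $\pi=O(\delta^{-3})$.

*Step 2: the driver problem.* For a real parameter $t$, minimise

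$$
\tfrac12\|\theta\|^2+\sum_d\phi_d(t)\,\theta_d,\qquad \phi_d(t)=2d(d-1)-td,
$$

over $\theta\ge0$ with $\mathbf 1^{\rm t}\theta=1$. Note that $\phi_{d+1}-\phi_d=4d-t$.

For $4d-3\le t\le4d-1$, the solution *rests* at vertex $d$. The dual slacks of drivers $d-1$ and $d+1$ are then $t-4d+3$ and $4d-1-t$. For $4d-1\le t\le4d+1$, the solution crosses the edge to vertex $d+1$, with $\theta_{d+1}=(t-4d+1)/2$. In both cases all other inactive drivers have slack at least $2$. The solution is at vertex $1$ for all $t\le3$. We stop at the end of the last driver's rest.

*Step 3: the point problem.* For parameters $(f,q)$, minimise $\tfrac12\|x-f\|^2$ over $x\ge0$ with $Vx=q$. The dual slacks are $w=x-f+V^{\rm t}\nu$.

For a set $T$ of at least three points, impose $Vx=q$, $w_j=0$ on $T$, and $x_j=0$ off $T$. This system has a unique solution, linear in $(f,q)$. Let $\mathcal C_T$ be the open convex cone of parameters for which $x_j>0$ on $T$ and $w_j>0$ off $T$.

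For $j\notin T$, compare the functional $w_j$ for $T$ with the functional $x_j$ for $T\cup\{j\}$. They have the same kernel, because the two systems have the same solution wherever either vanishes. The derivative of the first with respect to $f_j$ is $-1$. That of the second is the squared length of the projection of the $j$th unit vector on the space of dependencies on $T\cup\{j\}$, which is positive. Hence

$$
x_j\text{ for }T\cup\{j\}\ \text{ is a negative multiple of }\ w_j\text{ for }T. \tag{7}
$$

*Step 4: waypoints.* For each driver we choose a parameter $P_d=(f_d,q_d)$, and consider the segment

$$
I_d=\{P_d+(s\mathbf 1,0):0\le s\le2\}.
$$

Choose $I_1$ inside $\mathcal C_{\{1,2,3\}}$, which is a nonempty open cone.

For a move between $T$ and $T\cup\{j\}$, let $f$ equal $1$ on $T$, $0$ at $j$, and $-1$ elsewhere. Put $q=\sum_{i\in T}v_i$. Both systems are solved with $\nu=0$, and all their defining inequalities are strict except the one for $j$. By (7), the two cones meet a small ball about $(f,q)$ in complementary open half-balls. Scale this ball about the origin until it is large, and place the segments of the two drivers in the appropriate halves.

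For a test, let $e$ be the unit dependency on $Q$ with $e_l>0>e_k$. By Step 1, $\zeta=\mathbf 1^{\rm t}e>0$. In the system for $Q$, one has ${\rm d}x/{\rm d}s=\zeta e$ along $I_d$. Choose the midpoint of $I_d$ so that $\nu=0$ and

$$
x_l=\tfrac12\zeta e_l,\qquad x_k=-\tfrac12\zeta e_k,\qquad x_i=x_j=M,\qquad w=M\ \text{ off }Q .
$$

Then $x_l$ vanishes at $s=\tfrac12$ and $x_k$ at $s=\tfrac32$. In the two adjacent three-point systems, $x$ is constant in $s$. All rates are independent of $M$. Thus, by (7), for large $M$ the segment passes through $\mathcal C_{Q\setminus\{l\}}$, $\mathcal C_Q$ and $\mathcal C_{Q\setminus\{k\}}$, with no other event.

Join the end of each $I_d$ to the start of $I_{d+1}$ by a straight line. For the pair belonging to a move, this line crosses transversally from one half-ball to the other. Otherwise its ends lie in the same convex cone, and no event occurs.

*Step 5: coupling.* Let $F$ have columns $f_d-(4d-3)\mathbf 1$, and let $G$ have columns $q_d$. As $\theta$ follows the solution of Step 2, the parameter $(F\theta+t\mathbf 1,\,G\theta)$ follows exactly the polygon of Step 4. It traverses $I_d$ during the rest at $d$.

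For $\epsilon>0$, give driver $d$ the coefficient $d\theta_d$ and point $i$ the coefficient $\epsilon x_i$. These coefficients form $\beta$. Impose the four constraints $\mathbf 1^{\rm t}\theta=1$ and $Vx=G\theta$. For a large constant $\Lambda$, define $H$ and $h$ by

$$
\tfrac12\beta^{\rm t}H\beta-h^{\rm t}\beta
=\tfrac12\|\theta\|^2+\sum_d2d(d-1)\theta_d+\epsilon\bigl(\tfrac12\|x\|^2-x^{\rm t}F\theta\bigr)-\Lambda\mathbf 1^{\rm t}\beta .
$$

If $\epsilon\|F\|^2<1$, then $H$ is positive definite, so $(H,h)$ arises from a full-rank design.

Put $\lambda=\Lambda-t$, and write the multipliers as $\nu_0$ and $\epsilon\nu$. The slacks $\lambda-z_j$ are

$$
\begin{aligned}
\text{driver }d:&\quad \bigl[\theta_d+\phi_d(t)+\nu_0-\epsilon(F^{\rm t}x+G^{\rm t}\nu)_d\bigr]/d,\\
\text{point }i:&\quad (x-F\theta-t\mathbf 1+V^{\rm t}\nu)_i .
\end{aligned}
$$

In the unknowns $(\theta,x,\nu_0,\nu)$, the fixed-state systems make sense at $\epsilon=0$. They are then block triangular and nonsingular, and their solutions are those of Steps 2–4.

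It remains to check the margins $\lambda+z_j$ and the initial ray. The former equal $2\lambda$ minus the slack, so they are positive for $t\ge1$ in the range considered, once $\Lambda$ is large. For $t\le1$, the support has four elements. The inactive slacks have slopes $(d-1)/d$ and $1-v_j^{\rm t}\pi$ with respect to $\lambda$. These lie in $(0,2)$, so both margins $\lambda\pm z_j$ have positive slope.

The systems are therefore regular at $\epsilon=0$, with the supports of $\mathcal R'(\chi)$. By Lemma 1 they are regular for small $\epsilon>0$, where they belong to a problem of the form (1). A second application of Lemma 1 gives an open set of such problems. Together with (F1) and Lemma 2, this proves Theorem 6. ∎

## 7. Consequences for numerical implementation

### 7.1 Exact arithmetic

A rational implementation, however extensively tested, cannot encounter every record.

**Corollary 7 (An irrational record).** *There is a complete record with $39$ kinks and at most $192$ coordinates that is produced by an ordinary LASSO with data in $\mathbb Q(\sqrt5)$, but by none with rational data.*

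*Proof.* Apply Theorem 4 to (F2). There are $36$ core coordinates and at most $9+126+21$ probes. ∎

Stable records have rational realisations, but these may be very long.

**Corollary 8 (Stable records needing many digits).** *For infinitely many $p$, there is a simple record on $p$ coordinates that is realised on an open set of problems with $c=4$, although every rational realisation with $c=4$ satisfying the rank condition has bit length $2^{\Omega(p^{1/4})}$.*

*Proof.* Apply Theorem 6 to (F3). From a realisation of bit length $\ell$, part 2 gives rational vectors realising $\chi$ whose bit length is polynomial in $\ell$. A functional positive on all of them can be taken of polynomial bit length, being a solution of a linear programme. Rescaling and clearing denominators gives integer points with polynomially many bits. Hence $\ell^{O(1)}\ge2^{\gamma m}$, while $p=O(m^4)$. ∎

### 7.2 Boundary thresholds

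The CLASSO implementation places a zero coefficient on the boundary when $|g_j|>1-\epsilon_{\rm b}$. We say that an exact path is *read with threshold* $\epsilon_{\rm b}$ when this test is used to form the sets $\alpha_k$. One might trust a reading that does not change as the threshold varies over many orders of magnitude. The next result shows that such a reading can still be impossible.

**Corollary 9 (Stable readings of impossible records).** *Let $\chi$ be any sign map, realisable or not. There are constants $C_1,C_2,C_3>0$ with the following property. For every small rational $\epsilon>0$, some unconstrained problem with rational data and design condition number at most $C_3$ has a path that reads as $\mathcal R(\chi)$ for every threshold in $(C_1\epsilon^2,\,C_2\epsilon)$.*

*Proof.* Use the core of Lemma 5 with this $\epsilon$, taking $v_i=e_i$ for $i\le3$ and $v_i=0$ otherwise. Step 4 of its proof also holds at $\epsilon=0$. The linear map

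$$
(\xi,a)\mapsto\xi^{\rm t}r+\sum_ja_jR_{2s_j}
$$

therefore has a bounded inverse as $\epsilon\to0$.

By (4) and (5), for $i\le3$ the vector $\delta_{i^\pm}$ is congruent modulo $\mathcal V$ to $\pm\epsilon\rho_i^\pm R_{2s_i}$, where $\rho_i^\pm$ tends to a positive limit. For $i>3$ it lies in $\mathcal V$. In particular, each $\delta_k$ with $k\in D$ is within $O(\epsilon)$ of some $\hat\delta_k\in\mathcal V$.

For a label $C$ of type (P1) or (P2), take

$$
\sigma=\epsilon\sum_{k\in C}\hat\delta_k+M\epsilon^2\lambda\in\mathcal V,
$$

with $M$ a large constant. This vector is nonnegative, is of order $\epsilon$ on $C$, and is $O(\epsilon^2)$ elsewhere.

For a label $D\cup\{k\}$, the class of $\delta_k$ is a bounded combination of the three ramps. Hence $\mathcal V$ contains a vector $\sigma=\epsilon\delta_k+\sum_{l\in D}\sigma_l\delta_l$ whose coefficients $\sigma_l$ stay in a fixed compact subset of $(0,\infty)$.

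In each case write $\sigma=\xi^{\rm t}r$ and append the column (6), with $\eta$ small and independent of $\epsilon$. The path is unchanged. At the kinks, a probe has $1-|g_j|=\eta\sigma/\lambda$. This is at least a constant times $\epsilon$ on its label and $O(\epsilon^2)$ elsewhere. The nonzero margins of the core stay bounded away from zero, so the reading is as stated.

Finally, the vectors $\xi$ are bounded. The design is block triangular, with diagonal blocks the core design and an identity matrix, and so has bounded condition number. ∎

Every record used in Theorem 4 is thus the stable reading of an exactly computed path. Deciding whether such a reading is the true record of any unconstrained problem, near the given data or not, is $\exists\mathbb R$-hard. This does not affect the accuracy of the coefficients, or the exact-arithmetic results of Hobson et al. (2026).

## 8. Conclusions

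We have determined the complexity of recognising the records of LASSO paths. A local condition suffices when the support grows one coordinate at a time. With three departures, the held coordinates can express every configuration of points in the plane, and recognition is $\exists\mathbb R$-complete. Four equality constraints give the same complexity for paths with no degeneracy. Unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$, the restrictions of Mairal and Yu (2012) therefore cannot be extended to an efficiently checkable characterisation of records.

We have not shown that the numbers three and four are the least possible. In particular, our arguments do not settle the complexity of recognising simple records without constraints.

## Appendix. Proofs of the stability and membership lemmas

*Proof of Lemma 1.* The systems remain nonsingular, and their affine solutions vary continuously with the perturbation. The margin for $S_{k-1}$ that vanishes at $\lambda_k$ is positive just above that value. It is therefore nonconstant, and has a nearby root $\lambda_k'$ after perturbation.

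At this root, the switching coordinate satisfies both $\beta_j=0$ and $z_j=\lambda s_j$. The solution for $S_{k-1}$ thus solves the system for $S_k$, and the two solutions agree by nonsingularity. Every other margin stays positive at the ends of its interval by continuity. Positivity inside the bounded intervals follows because the margins are affine.

On the initial ray, $|S_0|=c$, so $\beta$ is determined by the constraints and is constant. The other margins there keep their positive slopes. ∎

*Proof of Lemma 2.* The path depends on $(X,y)$ only through $(H,h)$, so we may take $X$ square. Introduce real variables for $X$, its inverse, $y$, $A$, $b$, and values $\lambda_1>\dots>\lambda_{N+1}\ge0$. For each $S_k$, introduce the inverse of the matrix of (2) and the coefficients of its affine solution. We require that:

- consecutive solutions agree at $\lambda_k$ and have different primal slopes;
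- all margins are nonnegative at the finite ends of their intervals, and have nonnegative slopes on the initial ray;
- the coefficients in $S_k$ are nonzero at an interior point of its interval;
- at $\lambda_k$, the equations $z_j=\pm\lambda$ hold exactly as $\alpha_k$ prescribes.

For a complete record, we also require $\lambda_{N+1}=0$. These are polynomially many polynomial equations and inequalities. By the KKT conditions and uniqueness of the minimiser, they are solvable exactly when the record is realised in the stated sense. ∎
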